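# The Boundary Correction to Nearest Neighbor Moments: A Necessary and Sufficient Condition for Nondegenerate Densities of Bounded Variation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the moments of order $\alpha>0$ of the $k$-th nearest neighbor distance in a sample of size $M$. The density is supported on a bounded subset of $\mathbb R^m$, $m\ge2$, and is bounded away from zero and infinity there. For such densities of bounded variation, we find a geometric condition on the set that is necessary and sufficient for the boundary corrected expansion. The correction is an explicit integral over the jumps of the density, and the expansion is uniform as $k/M\to0$. The condition holds for every connected open planar set of finite perimeter when $\alpha\le1$. For Lipschitz densities, finite perimeter is itself necessary.

For Lipschitz densities on convex sets, $C^{1,1}$ sets and polytopes, we bound the remainder by the optimal order $(k/M)^{(\alpha+2)/m}$. For $C^1$ densities on $C^2$ sets and polytopes, we compute the term of that order.

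**Keywords:** nearest neighbor, boundary, finite perimeter, bounded variation, Rényi entropy

## 1 INTRODUCTION

This paper concerns the effect of the boundary on nearest neighbor distances. Let $(X_i)_{i=1}^M$ be an i.i.d. sample in $\mathbb R^m$, $m\ge2$, and let $d_k$ be the Euclidean distance from $X_1$ to its $k$-th nearest neighbor. Throughout, the common density $p$ vanishes outside a bounded set $\mathcal C$ and is bounded away from zero and infinity on $\mathcal C$.

We build on the work of Liitiäinen, Corona and Lendasse [12], who refined the first order formula of [9] to

$$E[d_k^\alpha]=\mu_0\int_{\mathcal C}p^{1-\alpha/m}dx+b\,\mu_1\int_{\partial\mathcal C}p^{1-(\alpha+1)/m}dS+\text{remainder}.\tag{1}$$

Here $b$ is a constant and $\mu_j$ is an explicit factor of order $(k/M)^{(\alpha+j)/m}$. They require that $\mathcal C$ be a $C^2$ set or a polytope, and that $p$ be Lipschitz with a gradient that is Hölder continuous of exponent $\xi-1\in(0,1]$. For fixed $k$ their remainder is $O(M^{-(\alpha+\xi)/m}\log^{2+\alpha+m}M)$. They suggest that much weaker hypotheses should suffice.

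We determine exactly which sets are admissible. For Lipschitz $p$, formula (1) holds with the reduced boundary and a remainder $o(\mu_1)$ if and only if $\mathcal C$ has finite perimeter and its thin parts are small in the sense of (A1) below. The same condition is necessary and sufficient for densities of bounded variation, whose interior jumps then enter the correction. In the setting of [12], we reduce the remainder to $O(\mu_2)$ for all $k<M$, using only the Lipschitz continuity of $p$. For $C^1$ densities we find the coefficient of $\mu_2$.

First order limits are known in great generality [14]. At higher order, Percus and Martin [15] treat closed manifolds, and [3, 7] expand the bias of entropy estimators for densities that are smooth on the whole space. Moon, Sricharan and Hero [13] give expansions for smooth densities under a hypothesis on boundary integrals, which they verify for a cube. Viel, Truquet and Yamane [18] bound the bias of matching estimators under geometric conditions on the support. For Poisson–Voronoi approximation, a perimeter asymptotic valid for all sets of finite perimeter is proved in [17]. We know of no earlier version of (1) for rough sets or for general densities of bounded variation.

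Two ideas from analysis guide the proof. Small translations detect the perimeter [4, 6, 10], and squared increments of a function of bounded variation detect only its jumps (Poliakovsky [16]; see also [2]). The nearest neighbor radius is an implicit nonlinear functional of $p$, and its deviation is of first order in the increments. Our main step, Lemma 5, adds a term of total integral zero that makes the deviation quadratic.

Since $E[d_k^\alpha]$ determines the mean of the usual estimator of the Rényi integral $\int p^{1-\alpha/m}$ [11], the results also describe the bias of that estimator.

Section 2 states the results. Section 3 contains the geometric lemmas and Section 4 those on nearest neighbors. The theorems are proved in Section 5.

## 2 MAIN RESULTS

### 2.1 Basic Definitions

Fix $m\ge2$ and $\alpha>0$, and put $\beta=(\alpha+1)/m$ and $\gamma=(\alpha+2)/m$. We always assume that $\mathcal C$ is a bounded Borel set and that, for some $c_p\ge1$,

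$$c_p^{-1}1_{\mathcal C}\le p\le c_p1_{\mathcal C}.\tag{2}$$

Lebesgue measure is denoted by $\lambda$ and $(m-1)$-dimensional Hausdorff measure by $S$. The open ball $B(x,r)$ has volume $V_mr^m$, and $B_r=B(0,r)$. For $1\le k<M$, let

$$\mu_j=V_m^{-(\alpha+j)/m}\,\frac{\Gamma(k+(\alpha+j)/m)\,\Gamma(M)}{\Gamma(k)\,\Gamma(M+(\alpha+j)/m)}.$$

Since $\Gamma(n+s)/\Gamma(n)\asymp n^s$ for $n\ge1$, we have $\mu_j\asymp(k/M)^{(\alpha+j)/m}$ uniformly in $k$ and $M$.

An integrable function $g$ belongs to $BV(\mathbb R^m)$ if its distributional gradient $Dg$ is a finite measure. Write $g_{x,\epsilon}(z)=g(x+\epsilon z)$. The jump set $J_g$ consists of the points $x$ at which $g_{x,\epsilon}$ converges in $L^1_{loc}$, as $\epsilon\to0$, to a function with two distinct values $g^\pm(x)$ on half-spaces $\pm\langle z,\nu(x)\rangle>0$.

The perimeter of $\mathcal C$ is $\operatorname{Per}(\mathcal C)=|D1_{\mathcal C}|(\mathbb R^m)\in(0,\infty]$. When it is finite, it equals $S(\partial^*\mathcal C)$, where $\partial^*\mathcal C$ is the reduced boundary.

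For $t\ge0$ let $v(t)=\lambda(B_1\cap\{z_m<t\})/V_m$. Thus $v(0)=1/2$ and $v'(t)=(V_{m-1}/V_m)(1-t^2)_+^{(m-1)/2}$. For $a>0$ and $a'\ge0$, define

$$\psi(a,a')=\frac{\alpha a}{\alpha+1}\int_0^1\Big[\big(av(t)+a'(1-v(t))\big)^{-\beta}-a^{-\beta}\Big]dt,$$

and set $\psi(0,a')=0$ and $b=\psi(1,0)>0$.

To measure the thin parts of $\mathcal C$, put, for small $\epsilon>0$,

$$\rho_\epsilon(x)=\inf\{r:\lambda(B(x,r)\cap\mathcal C)\ge V_m\epsilon^m\},\qquad
\Lambda_T(\epsilon)=\int_{\mathcal C}\big((\rho_\epsilon(x)/\epsilon)^\alpha-T^\alpha\big)_+dx.$$

The radius $\rho_\epsilon$ is the one used in [5]. By the triangle inequality it is 1-Lipschitz in $x$. A point contributes to $\Lambda_T(\epsilon)$ only if $\mathcal C$ fills less than the fraction $T^{-m}$ of $B(x,T\epsilon)$.

### 2.2 Expansions of Nearest Neighbor Distances

We use one condition on the set and one on the density.

**A1)** $\operatorname{Per}(\mathcal C)<\infty$, and for some $T>0$ we have $\Lambda_T(\epsilon)=o(\epsilon)$ as $\epsilon\to0$.

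**A2)** $p=gh$, where $g\in BV(\mathbb R^m)$ and $h$ is a positive function on $\mathbb R^m$ with modulus of continuity $o(r^{1/2})$.

Condition (A2) covers all densities of bounded variation that satisfy (2). It also covers Hölder densities of exponent greater than $1/2$ on sets of finite perimeter. Define

$$A_0=\int_{\mathcal C}p^{1-\alpha/m}dx,\qquad A_1=\int_{J_p}\big[\psi(p^+,p^-)+\psi(p^-,p^+)\big]dS .$$

**Theorem 1.** *Assume (2).*

*(a) If (A2) holds, then $A_1$ is finite and the following are equivalent.*

1. *The set $\mathcal C$ satisfies (A1).*
2. *As $k/M\to0$,*
$$E[d_k^\alpha]=A_0\mu_0+A_1\mu_1+o(\mu_1).\tag{3}$$
3. *Equation (3) holds for one fixed $k$ as $M\to\infty$.*

*(b) If $p$ is Lipschitz on $\mathcal C$ and $\operatorname{Per}(\mathcal C)=\infty$, then $(E[d_k^\alpha]-A_0\mu_0)/\mu_1\to+\infty$ as $k/M\to0$.*

Suppose that $p$ is Lipschitz on $\mathcal C$ and the perimeter is finite. Then (A2) holds with $g=1_{\mathcal C}$, and

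$$A_1=b\int_{\partial^*\mathcal C}p^{1-\beta}dS,\tag{4}$$

with boundary values taken from within $\mathcal C$. An integration by parts shows that the constant $D$ of [12] equals $V_m^{-\beta}(1+b)$, so (4) agrees with the correction found there. Parts (a) and (b) together thus characterize the sets on which (1) is valid for Lipschitz densities. The answer depends neither on the density nor on $k$.

**Proposition 1.** *A bounded set of finite perimeter satisfies (A1) in each of the following cases.*

*(a) For some $c>0$, $\lambda(B(x,r)\cap\mathcal C)\ge cr^m$ for all $x\in\mathcal C$ and $r\le1$.*

*(b) $m=2$, $\alpha\le1$, and $\mathcal C$ is open and connected.*

*If $m\ge3$ or $\alpha>1$, some bounded connected open set of finite perimeter violates (A1).*

**Example 1.** Let $\mathcal C\subset\mathbb R^2$ be bounded, open and connected, and let $p$ be uniform. Theorem 1 and Proposition 1(b) give

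$$\lim_{M\to\infty}M\Big(E[d_1]-\tfrac12\sqrt{\lambda(\mathcal C)/M}\Big)=\frac{\operatorname{Per}(\mathcal C)}{2\pi}\int_0^1\Big(\frac1{v(t)}-1\Big)dt\approx0.0514\operatorname{Per}(\mathcal C).$$

No assumption on the boundary is needed, and both sides may be infinite. The number $0.0514$ is the leading coefficient in Donnelly's edge correction [8].

**Example 2.** Let $p$ be a positive histogram density on a cube. Then (3) holds. The boundary contributes as in (4), and a wall between cells of heights $a$ and $a'$ adds $\psi(a,a')+\psi(a',a)$ times its area to $A_1$.

Theorem 1 gives no rate for the remainder, but mild regularity does. Call a bounded open set *regular* if near each boundary point it is, after a rotation, the subgraph of a Lipschitz function $f$ with $\nabla f\in BV_{loc}$. Bounded open convex sets and $C^{1,1}$ sets are regular. By a *polytope* we mean the interior of the union of a finite simplicial complex of pure dimension $m$. It need not be convex.

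**Theorem 2.** *Assume (2). If $p$ is Lipschitz on $\mathcal C$, and $\mathcal C$ is regular or a polytope, then there is a constant $C$ such that for all $1\le k<M$,*

$$\big|E[d_k^\alpha]-A_0\mu_0-A_1\mu_1\big|\le C(k/M)^{(\alpha+2)/m}.$$

To describe the next term, put

$$b_1=\frac{\alpha}{\alpha+2}\int_0^1t\,(v^{-\gamma}-1)\,dt,\qquad b_2=\frac{\alpha}{m(m+1)}\int_0^1(1-t^2)\,v^{-\gamma-1}v'\,dt,\qquad b_3=\frac{\alpha}{2m(m+2)}.$$

Let $n$ be the outer normal. For a $C^2$ set, let $H$ be the sum of the principal curvatures, positive for a ball.

For a polytope, call the boundary simplices of dimensions $m-1$ and $m-2$ facets and ridges. A facet $\Delta$ has an inner half-space $\mathcal H_\Delta$ and a prism $\Pi_\Delta=\{y-tn:y\in\Delta,\ t>0\}$. Given a ridge $R$, let a prime denote the tangent cone of a set at a relative interior point of $R$. Let $r_{\mathcal K}(w)$ be the least $r$ with $\lambda(B(w,r)\cap\mathcal K)=V_m$, and put

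$$Z_R=1_{\mathcal C'}(r_{\mathcal C'}^\alpha-1)-\sum_{\Delta\supset R}1_{\Pi'_\Delta}(r_{\mathcal H'_\Delta}^\alpha-1),\qquad e_R=\int_{R^\perp}Z_R(w)\,dw .$$

For a convex polytope, $e_R$ depends only on $m$, $\alpha$ and the dihedral angle.

**Theorem 3.** *Assume (2). Let $\mathcal C$ be a $C^2$ set or a polytope, and let $p|_{\mathcal C}$ be the restriction of a $C^1$ function on $\mathbb R^m$. Then, as $k/M\to0$,*

$$E[d_k^\alpha]=A_0\mu_0+A_1\mu_1+A_2\mu_2+o(\mu_2),$$

*where*

$$A_2=A_{geo}+\big(b_2+(\gamma-1)b_1-b_3\big)\int_{\partial\mathcal C}p^{-\gamma}\partial_np\,dS-\gamma b_3\int_{\mathcal C}p^{-\gamma-1}|\nabla p|^2dx.$$

*For a $C^2$ set, $A_{geo}=(b_2/2-b_1)\int_{\partial\mathcal C}p^{1-\gamma}H\,dS$. For a polytope, $A_{geo}=\sum_Re_R\int_Rp^{1-\gamma}$, the integrals being taken in $(m-2)$-dimensional measure.*

A smooth perturbation of the uniform density with compact support in $\mathcal C$ changes only the last term of $A_2$, and makes that term negative. Every set in Theorem 3 therefore carries a smooth density with $A_2\ne0$. Hence the order in Theorem 2 cannot be improved.

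## 3 PROPERTIES OF THE SET $\mathcal C$ AND OF THE DENSITY

From now on $T\ge(4c_p)^{1/m}$ is fixed. Positive constants $c,C$ may depend on $m,\alpha,p,\mathcal C$ and $T$, but not on $\epsilon$, $k$ or $M$.

### 3.1 Oscillation Away from the Jumps

We use the following facts on $g\in BV(\mathbb R^m)$ from [1, Chapter 3].

**F1)** Up to an $S$-null set, $J_g$ is covered by countably many $C^1$ graphs, and $\nu$ is $S$-almost everywhere normal to them. The measure $|D^jg|=|g^+-g^-|\,S|_{J_g}$ is finite.

**F2)** Fix a direction. For almost every line $\ell$ in that direction, the restriction $g_\ell$ has bounded variation, and its one-sided essential limits at the points of $\ell\cap J_g$ are the corresponding values $g^\pm$. Integrated over the lines, the measures $|Dg_\ell|$ are bounded by $|Dg|$, and their atomic parts are bounded by $|D^jg|$.

**F3)** Almost every superlevel set of $g$ has finite perimeter. If $\operatorname{Per}(\mathcal C)<\infty$, then $|D1_{\mathcal C}|=S|_{\partial^*\mathcal C}$, the set $\mathcal C$ has density $1/2$ on $\partial^*\mathcal C$, and $J_{1_{\mathcal C}}=\partial^*\mathcal C$ up to an $S$-null set. The Gauss–Green formula then holds for Lipschitz fields.

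**F4)** Total variation is lower semicontinuous in $L^1$, and $\|g(\cdot+z)-g\|_1\le|z|\,|Dg|(\mathbb R^m)$. On any open set, $g$ is an $L^1$ limit of smooth functions whose total variations converge to that of $g$.

For a number $a$ and a bounded Borel function $q$, define the radial oscillation $N(a,q)\ge0$ by

$$N(a,q)^2=\int_{|\theta|=1}\operatorname*{ess\,sup}_{0<t<T}|q(t\theta)-a|^2\,dS(\theta).$$

**Lemma 1.** *Let $g\ge0$ be a bounded function in $BV(\mathbb R^m)$. There is a constant $C$ such that, for every compact set $\Sigma$,*

$$\limsup_{\epsilon\to0}\frac1\epsilon\int_{\operatorname{dist}(x,\Sigma)>T\epsilon}N(g(x),g_{x,\epsilon})^2dx\le C\,|D^jg|(\mathbb R^m\setminus\Sigma).$$

*Proof.* Fix $\theta$ and a line $\ell$ in direction $\theta$ as in (F2), and identify $\ell$ with $\mathbb R$. Let $\sigma$ be the restriction of $|Dg_\ell|$ to $\ell\setminus\Sigma$. If $\operatorname{dist}(x,\Sigma)>T\epsilon$, the segment $[x,x+T\epsilon]$ misses $\Sigma$. For almost every such $x$, the oscillation $\operatorname{ess\,sup}_t|g(x+\epsilon t\theta)-g(x)|$ is therefore at most $\sigma([x,x+T\epsilon])$. It is also at most $\|g\|_\infty$.

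By Fubini's theorem, $\epsilon^{-1}$ times the integral of its square over these $x$ is at most

$$T\int\min\big\{\|g\|_\infty,\ \sigma([y-T\epsilon,y+T\epsilon])\big\}\,d\sigma(y).$$

This is bounded by $T\|g\|_\infty|Dg_\ell|(\ell)$. As $\epsilon\to0$, the integrand tends to zero except at the atoms of $\sigma$. The limit is thus at most $T\|g\|_\infty$ times the total mass of the atoms. Integrate over $\ell$ and $\theta$, using (F2) and dominated convergence. □

### 3.2 Thin Parts of the Set

*Proof of Proposition 1.* In case (a), $\rho_\epsilon/\epsilon$ is bounded on $\mathcal C$ for small $\epsilon$, so $\Lambda_T(\epsilon)=0$ for large $T$.

In case (b), take $\pi\epsilon^2<\lambda(\mathcal C)$ and let $\mathcal E=\{x\in\mathcal C:\rho_\epsilon(x)>4\epsilon\}$. By Besicovitch's covering theorem, $\mathcal E$ is covered by countably many closed discs $\bar B(x_i,r_i/2)$ whose overlap is bounded by an absolute constant. Here $x_i\in\mathcal E$ and $r_i=\rho_\epsilon(x_i)$. On the $i$-th disc we have $2\epsilon<\rho_\epsilon\le3r_i/2$, and $\mathcal C$ has area at most $\pi\epsilon^2$ there. Since $\alpha\le1$,

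$$\Lambda_4(\epsilon)\le\int_{\mathcal E}\frac{\rho_\epsilon}{\epsilon}\,dx\le C\epsilon\sum_ir_i.\tag{5}$$

The set $\mathcal C$ is connected, contains $x_i$, and is not contained in $B(x_i,r_i)$. It therefore meets every circle $\partial B(x_i,r)$, $0<r<r_i/2$, in a nonempty relatively open set. The radii for which $\mathcal C$ contains almost all of the circle have measure at most $\epsilon$, because circles whose radii form a set of measure $l$ cover area at least $\pi l^2$. On every other circle, $1_{\mathcal C}$ has variation at least 2.

The total variation of a function in a disc is at least the integral of its variations along the concentric circles. This is clear for smooth functions, and follows in general from (F4) and Fatou's lemma. Hence

$$S(\partial^*\mathcal C\cap B(x_i,r_i/2))\ge2(r_i/2-\epsilon)\ge r_i/2,$$

and so $\sum_ir_i\le C\,S(\partial^*\mathcal C\cap\{\rho_\epsilon>2\epsilon\})$. At a point of density $1/2$ we have $\rho_\epsilon\le2\epsilon$ for all small $\epsilon$. Thus $\sum_ir_i\to0$ by (F3) and dominated convergence, and (5) proves (A1).

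Next let $m=2$ and $\alpha>1$. Take $\mathcal C=\{0<x_1<1,\ |x_2|<x_1^\kappa\}$, where $\alpha(\kappa-1)\ge\kappa+1$, and put $\delta=\epsilon^{2/(\kappa+1)}$. The part $x_1<\delta$ has area less than $\pi\epsilon^2$. So $\rho_\epsilon\ge\delta/2$ on the part $x_1<\delta/2$, which has area $c\epsilon^2$. For every $T$ and all small $\epsilon$, this gives $\Lambda_T(\epsilon)\ge c\epsilon^2(\delta/\epsilon)^\alpha\ge c\epsilon$.

Finally let $m\ge3$. Place cubes $Q_j$ of side $2^{-j}$ next to each other in a row, for all large $j$, and put $\epsilon_j=4^{-mj}$. Divide $Q_j$ into $n_j\asymp j^{-2}\epsilon_j^{1-m}$ congruent cubes. Their side $s_j$ satisfies $s_j\ge c2^j\epsilon_j$. At the center of each, put an open ball of radius $\epsilon_j/2$. The total perimeter of the balls is at most $C\sum j^{-2}$.

Join the balls in $Q_j$ to each other and to one ball in $Q_{j+1}$ by finitely many open tubes along polygonal paths in $Q_j\cup Q_{j+1}$. A tube of radius $r$ has volume $O(r^{m-1})$ and perimeter $O(r^{m-2})$. We can therefore keep the total perimeter finite, and the volume of the tubes inside $Q_j$ below $V_m\epsilon_j^m/2$. For the resulting connected set, $\rho_{\epsilon_j}\ge s_j/4$ on the balls in $Q_j$. Hence, for every $T$ and large $j$, $\Lambda_T(\epsilon_j)/\epsilon_j\ge cj^{-2}2^{\alpha j}$, which tends to infinity. □

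## 4 AUXILIARY RESULTS FOR NEAREST NEIGHBORS

### 4.1 Nearest Neighbor Distributions

For a function $q\ge0$, put $\tau(q)=\inf\{r:\int_{B_r}q\ge V_m\}$ and $\bar\tau(q)=\min\{\tau(q),T\}$. For $0<\epsilon<V_m^{-1/m}$, let

$$\tau_\epsilon(x)=\tau(p_{x,\epsilon}),\qquad F(\epsilon)=\int_{\mathcal C}p\,\tau_\epsilon^\alpha\,dx .$$

Thus $\epsilon\tau_\epsilon(x)$ is the radius of the smallest ball around $x$ with probability $V_m\epsilon^m$. In particular, $\epsilon^\alpha F(\epsilon)\le(\operatorname{diam}\mathcal C)^\alpha$. The classical Beta law for the mass of a nearest neighbor ball (see [9]) reduces our problem to the study of $F$.

**Lemma 2.** *Let $V_m\epsilon_*^m$ have the Beta$(k,M-k)$ distribution. Then*

$$E[d_k^\alpha]=E[\epsilon_*^\alpha F(\epsilon_*)],\qquad E[\epsilon_*^{\alpha+j}]=\mu_j.$$

*Let $\phi$ be a bounded measurable function on $(0,V_m^{-1/m})$. If $\phi(\epsilon)=O(\epsilon^{\alpha+j})$, then $|E[\phi(\epsilon_*)]|\le C\mu_j$ for all $k<M$. If $\phi(\epsilon)/\epsilon^{\alpha+j}\to l\in(-\infty,\infty]$ as $\epsilon\to0$, then $E[\phi(\epsilon_*)]/\mu_j\to l$ as $k/M\to0$.*

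*Proof.* Given $X_1=x$, the distances to the other points can be generated by applying their quantile function to $M-1$ independent uniform variables. The $k$-th smallest of these variables is Beta$(k,M-k)$, and the quantile at $V_m\epsilon^m$ is $\epsilon\tau_\epsilon(x)$. This proves the first identity. The second is the formula for Beta moments, and it implies the bound by $C\mu_j$.

For any $l'<l$, there is a constant $C$ such that $\phi(\epsilon)\ge l'\epsilon^{\alpha+j}-C\epsilon^{\alpha+j+1}$ on the whole interval. Since $\mu_{j+1}/\mu_j\to0$, the lower limit is at least $l$. For finite $l$, apply the same argument to $-\phi$. □

### 4.2 Densities with a Planar Interface

Let $a\in[c_p^{-1},c_p]$, $a'\in[0,c_p]$ and $s\ge0$. Let $q_s$ equal $a$ on $\{z_m<s\}$ and $a'$ elsewhere, and put

$$P(a,a',s)=a\big(\tau(q_s)^\alpha-a^{-\alpha/m}\big),\qquad P(a,s)=P(a,0,s).$$

We also need

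$$\Phi(r,s)=r^mv(s/r),\qquad L(r,s)=\frac{V_{m-1}}{(m+1)V_m}(r^2-s^2)_+^{(m+1)/2}.$$

The function $\Phi$ is $C^1$ for $r>0$. It satisfies $\partial_r\Phi\ge mr^{m-1}/2$, because at least half of each sphere $\partial B_r$ lies in $\{z_m<s\}$. For $a'=0$, the radius $r_0=\tau(q_s)$ solves $a\Phi(r_0,s)=1$. Define

$$Q(a,s)=\alpha r_0^{\alpha-1}L(r_0,s)/\partial_r\Phi(r_0,s).$$

By the implicit function theorem, $P(a,s)$ is $C^1$ and $Q$ is continuous. Both $P$ and $Q$ vanish for $s\ge a^{-1/m}$.

As in [12], we integrate over the distance to the interface, using the ratio of distance to radius as the variable.

**Lemma 3.** *We have*

$$\int_0^\infty P(a,a',s)\,ds=\psi(a,a'),\qquad\int_0^\infty sP(a,s)\,ds=b_1a^{1-\gamma},\qquad\int_0^\infty Q(a,s)\,ds=b_2a^{-\gamma}.$$

*Proof.* Put $u(t)=(av(t)+a'(1-v(t)))^{-1/m}$ for $0\le t\le1$. If $s=tu(t)$, then $\tau(q_s)=u(t)$. As $t$ goes from 0 to 1, $s$ goes from 0 to $u(1)=a^{-1/m}$. Substituting and integrating by parts twice gives, for $j=1,2$,

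$$\int_0^\infty s^{j-1}P\,ds=-\frac aj\int_0^1(tu)^j\,d(u^\alpha)=\frac{\alpha a}{\alpha+j}\int_0^1t^{j-1}\big(u^{\alpha+j}-u(1)^{\alpha+j}\big)dt.$$

This proves the first two identities. For $a'=0$, the same substitution gives

$$L=\frac{u^{m+1}(1-t^2)v'}{m+1},\qquad\partial_r\Phi=u^{m-1}(mv-tv'),\qquad ds=\frac{u(mv-tv')}{mv}\,dt.$$

Hence $Q\,ds=\frac{\alpha}{m(m+1)}a^{-\gamma}(1-t^2)v^{-\gamma-1}v'\,dt$, which proves the third. □

**Lemma 4.** *If $0\le q\le c_p$, then $|\bar\tau(q)-\tau(q_s)|\le C\|q-q_s\|_{L^1(B_T)}$, uniformly in $a,a',s$.*

*Proof.* Both radii lie in $[c_p^{-1/m},T]$. By the definition of $\tau$, the integral of $q_s$ over the shell between them is at most $\|q-q_s\|_{L^1(B_T)}$. This is also true when $\tau(q)>T$, because then $\int_{B_T}q<V_m$. On the other hand, $q_s=a$ on at least half of the shell, so the integral is at least $aV_m|\bar\tau(q)^m-\tau(q_s)^m|/2$. □

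### 4.3 General Distributions

The density takes its values in the closed set $\mathcal I=\{0\}\cup[c_p^{-1},c_p]$. For $a\in[c_p^{-1},c_p]$, define

$$K(a,z)=a^{1-\alpha/m}1\{|z|<a^{-1/m}\},\qquad G(a,z)=\int_{1/c_p}^aK(t,z)\,dt,$$

and put $G(0,z)=0$. Then $G$ is bounded, uniformly Lipschitz in $a\in\mathcal I$, even in $z$, and zero for $z\notin B_T$. For $a\in\mathcal I$ and a function $q$ with values in $\mathcal I$, set

$$W(a,q)=a\big(\bar\tau(q)^\alpha-a^{-\alpha/m}\big)+\frac{\alpha}{mV_m}\int\big[G(q(z),z)-G(a,z)\big]dz.\tag{6}$$

The first term is read as zero when $a=0$. The second term cancels the linear part of the first, and it will disappear upon integration over the center of the ball.

**Lemma 5.** *The function $W$ is bounded, and $|W(a,q)|\le C\,N(a,q)^2$.*

*Proof.* Boundedness is clear. Write $N=N(a,q)$ and $\omega(\theta)=\operatorname{ess\,sup}_{0<t<T}|q(t\theta)-a|$. If $a=0$, the claim follows from $|G(q(z),z)|\le Cq(z)^2$.

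Let $a>0$ and $r_a=a^{-1/m}$. Since $W$ is bounded, we may assume that $N$ is small. Polar coordinates and the Cauchy–Schwarz inequality show that

$$\delta(r)=V_m^{-1}\int_{B_r}(q-a)\,dz$$

is Lipschitz on $[0,T]$ with constant $CN$. Because $aT^m\ge4$, the radius $\tau=\tau(q)$ is less than $T$, and $a\tau^m=1-\delta(\tau)$. It follows that $\tau-r_a=O(N)$, and then that $\delta(\tau)=\delta(r_a)+O(N^2)$. Expanding $(1-\delta(\tau))^{\alpha/m}$ gives

$$a(\tau^\alpha-a^{-\alpha/m})=-\frac{\alpha}{mV_m}\int K(a,z)(q(z)-a)\,dz+O(N^2).\tag{7}$$

For $a'\in\mathcal I$ we have

$$|G(a',z)-G(a,z)-K(a,z)(a'-a)|\le C|a'-a|^2+C|a'-a|\,1\big\{\big||z|-r_a\big|\le C|a'-a|\big\}.$$

For $a'=0$ this holds because $|a'-a|\ge c_p^{-1}$. For $a'>0$, the left side is $|\int_a^{a'}(K(t,z)-K(a,z))dt|$, and the indicators in the two kernels differ only when $|z|$ lies between $t^{-1/m}$ and $r_a$.

Take $a'=q(z)$ and integrate over $B_T$. On the ray in direction $\theta$, the second term is at most $C\omega(\theta)$ almost everywhere, and it is supported in an interval of length $C\omega(\theta)$. Both terms therefore contribute $O(N^2)$. Together with (7), this proves the lemma. □

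The next lemma shows that the expansion for the truncated radius requires no assumption on thin parts.

**Lemma 6.** *Under (A2), $\operatorname{Per}(\mathcal C)$ and $A_1$ are finite, and*

$$\bar F(\epsilon):=\int_{\mathcal C}p\,\min\{\tau_\epsilon,T\}^\alpha dx=A_0+A_1\epsilon+o(\epsilon).$$

*Proof.* The function $g=p/h$ is bounded, vanishes off $\mathcal C$, and has a positive lower bound on $\mathcal C$. Thus $\mathcal C=\{g>t\}$ for all small $t>0$, and the perimeter is finite by (F3). Moreover, $J_p=J_g$ and $p^\pm=hg^\pm\in\mathcal I$. The function $\Psi=\psi(p^+,p^-)+\psi(p^-,p^+)$ satisfies $|\Psi|\le C|g^+-g^-|$, so $A_1$ is finite by (F1).

Put $W_\epsilon(x)=W(p(x),p_{x,\epsilon})$. For each $z$, translation invariance gives

$$\int\big[G(p(x+\epsilon z),z)-G(p(x),z)\big]dx=0.$$

Consequently,

$$\bar F(\epsilon)-A_0=\int_{\mathbb R^m}W_\epsilon\,dx.\tag{8}$$

Fix $\eta>0$. By (F1), there are finitely many disjoint compact sets $\Sigma_i\subset J_g$, each contained in a $C^1$ graph, whose union $\Sigma$ satisfies $|D^jg|(\mathbb R^m\setminus\Sigma)<\eta$.

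*Away from $\Sigma$.* The functions $W_\epsilon$ vanish outside a fixed bounded set. On that set, (A2) gives

$$N(p(x),p_{x,\epsilon})^2\le CN(g(x),g_{x,\epsilon})^2+o(\epsilon)$$

uniformly in $x$. By Lemmas 1 and 5,

$$\limsup_{\epsilon\to0}\frac1\epsilon\int_{\operatorname{dist}(x,\Sigma)>T\epsilon}|W_\epsilon|\,dx\le C\eta.\tag{9}$$

*Near $\Sigma_i$.* After a rotation, $\Sigma_i=\{(y,f(y)):y\in\mathcal D\}$, with $\mathcal D$ compact and $f$ both $C^1$ and Lipschitz. Put $s_0=T(1+\operatorname{Lip}f)$ and

$$U_i^\epsilon=\{(y,f(y)+\epsilon s):\operatorname{dist}(y,\mathcal D)\le T\epsilon,\ |s|\le s_0\}.$$

This set contains the $T\epsilon$-neighborhood of $\Sigma_i$, and the sets $U_i^\epsilon$ are disjoint for small $\epsilon$. In these coordinates $dx=\epsilon\,dy\,ds$. Since $\mathcal D$ is compact and $W$ is bounded, the points with $y\notin\mathcal D$ contribute $o(\epsilon)$ to (8).

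For almost every $y\in\mathcal D$, the jump normal $\nu$ at $x_0=(y,f(y))$ can be taken to be the upward normal of the graph. Its last coordinate is $\nu_m=(1+|\nabla f(y)|^2)^{-1/2}$. The functions $p_{x_0,\epsilon}$ converge in $L^1_{loc}$ to the function $q$ that equals $p^\pm(x_0)$ on $\pm\langle z,\nu\rangle>0$. By (F2), after a change on a null set of the vertical line, we also have $p(y,f(y)+\epsilon s)\to p^\pm(x_0)$ for $\pm s>0$.

It follows that, for $s\ne0$,

$$W_\epsilon(y,f(y)+\epsilon s)\to w(s\nu_m),\qquad w(t):=W\big(q(t\nu),\,q(t\nu+\cdot)\big).$$

Indeed, the second term in (6) converges because $G$ is Lipschitz. The first term converges by Lemma 4 when the limiting central value is positive. When that value is zero, the first term is eventually zero, since 0 is isolated in $\mathcal I$.

The function $w$ vanishes for $|t|\ge T$, and $s_0\nu_m\ge T$. By Lemma 3, applied on each side of the interface, the first term in (6) contributes $\Psi(x_0)$ to $\int w\,dt$. The second contributes

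$$\frac{\alpha}{mV_m}\int\langle z,\nu\rangle\big[G(p^+,z)-G(p^-,z)\big]dz=0,$$

because the integrand is odd. Dominated convergence and $dS=dy/\nu_m$ now give

$$\frac1\epsilon\int_{U_i^\epsilon}W_\epsilon\,dx\to\int_{\Sigma_i}\Psi\,dS.$$

Combining this with (8), (9) and $\int_{J_p\setminus\Sigma}|\Psi|\,dS\le C\eta$, we obtain

$$\limsup_{\epsilon\to0}\big|(\bar F(\epsilon)-A_0)/\epsilon-A_1\big|\le C\eta.$$

The constant does not depend on $\Sigma$, and $\eta$ is arbitrary. □

For Theorems 2 and 3 we need a finer estimate in the interior. If $p$ is Lipschitz on $\mathcal C$, extend it to a Lipschitz function $h:\mathbb R^m\to[c_p^{-1},c_p]$. In the $C^1$ case, choose $h$ with bounded and uniformly continuous gradient, enlarging $c_p$ if necessary. Put $\hat\tau_\epsilon(x)=\tau(h_{x,\epsilon})$.

**Lemma 7.** *Let $\operatorname{Per}(\mathcal C)<\infty$. If $h$ is Lipschitz, then $\hat\tau_\epsilon=h^{-1/m}+O(\epsilon)$ uniformly, and $\int_{\mathcal C}h\hat\tau_\epsilon^\alpha dx=A_0+O(\epsilon^2)$. In the $C^1$ case, $\hat\tau_\epsilon=h^{-1/m}+o(\epsilon)$ uniformly, and*

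$$\int_{\mathcal C}h\hat\tau_\epsilon^\alpha dx=A_0-b_3\epsilon^2\Big[\int_{\partial^*\mathcal C}h^{-\gamma}\partial_nh\,dS+\gamma\int_{\mathcal C}h^{-\gamma-1}|\nabla h|^2dx\Big]+o(\epsilon^2).$$

*Proof.* For a function $u$, write $\delta_u(x,r)=V_m^{-1}\int_{B_r}(u(x+\epsilon z)-u(x))\,dz$. Let $\eta$ be the supremum of $|\partial_r\delta_h|$ over all $x$ and $r\le T$. Then $\eta=O(\epsilon)$. In the $C^1$ case $\eta=o(\epsilon)$, because linear functions have mean zero on spheres. As in the derivation of (7), $\hat\tau_\epsilon=h^{-1/m}+O(\eta)$ and

$$h\hat\tau_\epsilon^\alpha=h^{1-\alpha/m}-\frac\alpha m h^{1-\alpha/m}\delta_h(x,h^{-1/m})+O(\eta^2).\tag{10}$$

Let $u$ be smooth, and let $Y_r(x)$ be the mean of $\nabla u$ over $B(x,r)$. The mean of $u$ over $\partial B(x,r)$ has $r$-derivative $(r/m)\operatorname{div}Y_r(x)$. Two integrations give

$$\delta_u(x,r)=\frac{\epsilon^2}m\int_0^rs\,(r^m-s^m)\operatorname{div}Y_{\epsilon s}(x)\,ds.$$

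The functions $\varphi_s=h^{-\alpha/m}(1-s^mh)_+$ are uniformly Lipschitz for $s\le T$. By the Gauss–Green formula,

$$\int_{\mathcal C}h^{1-\alpha/m}\delta_u(x,h^{-1/m})\,dx=\frac{\epsilon^2}m\int_0^Ts\Big[\int_{\partial^*\mathcal C}\varphi_s\langle Y_{\epsilon s},n\rangle dS-\int_{\mathcal C}\langle\nabla\varphi_s,Y_{\epsilon s}\rangle dx\Big]ds.$$

Mollification extends this identity to Lipschitz $u$, since the means $Y_r$ converge boundedly and pointwise for $r>0$. For $u=h$ the right side is $O(\epsilon^2)$, which proves the first claim.

In the $C^1$ case, $Y_{\epsilon s}\to\nabla h$ uniformly. The second claim then follows from (10) and the identity $\int_0^Ts\varphi_s\,ds=\frac m{2(m+2)}h^{-\gamma}$. □

## 5 PROOFS OF THE THEOREMS

### 5.1 General Sets

*Proof of Theorem 1(a).* Write $F=\bar F+\Theta$, where

$$\Theta(\epsilon)=\int_{\mathcal C}p\,(\tau_\epsilon^\alpha-T^\alpha)_+dx\ge0.$$

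By Lemmas 2 and 6, as $k/M\to0$,

$$E[d_k^\alpha]=A_0\mu_0+A_1\mu_1+E[\epsilon_*^\alpha\Theta(\epsilon_*)]+o(\mu_1).\tag{11}$$

With $c_0=c_p^{1/m}$, condition (2) implies that for small $\epsilon$,

$$\rho_{\epsilon/c_0}\le\epsilon\tau_\epsilon\le\rho_{c_0\epsilon}.\tag{12}$$

Assume (A1). Since $\Lambda_T$ decreases in $T$, we may choose $T$ so large that $\Lambda_{T/c_0}(\epsilon)=o(\epsilon)$. By (12), $\Theta(\epsilon)\le C\Lambda_{T/c_0}(c_0\epsilon)=o(\epsilon)$. Lemma 2 and (11) give statement 2, which implies statement 3.

Assume statement 3. By (11), $E[\epsilon_*^\alpha\Theta(\epsilon_*)]=o(M^{-\beta})$ for the given $k$. For small $\epsilon$, choose $M=\lceil\epsilon^{-m}\rceil$. The variable $MV_m\epsilon_*^m$ converges in law to a Gamma$(k)$ variable. Hence the probability of the event $c_0\epsilon\le\epsilon_*\le2c_0\epsilon$ stays bounded away from zero.

On this event, (12) gives $\tau_{\epsilon_*}\ge\rho_\epsilon/(2c_0\epsilon)$, and so $\Theta(\epsilon_*)\ge c\Lambda_{2c_0T}(\epsilon)$. Since $\Theta\ge0$,

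$$\epsilon^\alpha\Lambda_{2c_0T}(\epsilon)\le C\,E[\epsilon_*^\alpha\Theta(\epsilon_*)]=o(\epsilon^{\alpha+1}).$$

The perimeter is finite by Lemma 6, so (A1) holds. □

*Proof of Theorem 1(b).* For $x\in\mathcal C$, put $a=p(x)$ and

$$\chi_\epsilon(x)=V_m^{-1}\lambda\{z\in B_{1/c_0}:x+\epsilon z\notin\mathcal C\}.$$

Then $0\le a\chi_\epsilon\le1$ and $\tau_\epsilon\ge1/c_0$. If $\tau_\epsilon\le T$, the Lipschitz property gives $1\le(a+C\epsilon)(\tau_\epsilon^m-\chi_\epsilon)$. If $\tau_\epsilon>T$, then $a\tau_\epsilon^m\ge4$. In both cases $a\tau_\epsilon^m\ge1+a\chi_\epsilon-C\epsilon$. For small $\epsilon$, raising this to the power $\alpha/m$ and integrating gives

$$F(\epsilon)-A_0\ge c\int_{\mathcal C}\chi_\epsilon\,dx-C\epsilon=\frac c{2V_m}\int_{B_{1/c_0}}\|1_{\mathcal C}(\cdot+\epsilon z)-1_{\mathcal C}\|_1\,dz-C\epsilon.$$

We finish with the standard mollification argument (compare [4, 6]). Let $\varphi$ be a smooth probability density supported in $B_{1/c_0}$, and put $u_\epsilon(x)=\int\varphi(z)1_{\mathcal C}(x+\epsilon z)\,dz$. Then

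$$\nabla u_\epsilon(x)=-\epsilon^{-1}\int\nabla\varphi(z)\big[1_{\mathcal C}(x+\epsilon z)-1_{\mathcal C}(x)\big]dz,$$

so $(F(\epsilon)-A_0)/\epsilon\ge c\|\nabla u_\epsilon\|_1-C$. Since $u_\epsilon\to1_{\mathcal C}$ in $L^1$ and the perimeter is infinite, the right side tends to infinity by lower semicontinuity. Lemma 2 completes the proof. □

### 5.2 Regular and Smooth Sets

Regular sets and polytopes satisfy the condition of Proposition 1(a). We may therefore choose $T$ so that $\tau_\epsilon\le T$ on $\mathcal C$ for small $\epsilon$. Write

$$F(\epsilon)=\int_{\mathcal C}h\hat\tau_\epsilon^\alpha dx+F_\partial(\epsilon),\qquad F_\partial(\epsilon)=\int_{\mathcal C}h\,(\tau_\epsilon^\alpha-\hat\tau_\epsilon^\alpha)\,dx.$$

The last integrand vanishes at distance greater than $T\epsilon$ from $\partial\mathcal C$. By Lemmas 2 and 7, it remains to expand $F_\partial$.

*Proof of Theorem 2 for regular sets.* Take a finite smooth partition of unity near $\partial\mathcal C$. Let $\zeta$ be one of its members, compactly supported in a chart where $\mathcal C=\{x_m<f(y)\}$. Write $x=(y,f(y)-\epsilon s)$, where it suffices to consider $0<s\le T(1+\operatorname{Lip}f)$. Put $a=h(y,f(y))$.

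In $L^1(B_T)$, the function $p_{x,\epsilon}$ differs from $a1\{z_m<s+\langle\nabla f(y),z'\rangle\}$ by at most $C(\epsilon+\eta_\epsilon(y))$, where $z=(z',z_m)$ and

$$\eta_\epsilon(y)=\int_{|z'|<T}\int_0^1|\nabla f(y+t\epsilon z')-\nabla f(y)|\,dt\,dz'.$$

By (F4), the integral of $\eta_\epsilon$ over a compact part of the chart is $O(\epsilon)$. Lemmas 4 and 7 give

$$h(\tau_\epsilon^\alpha-\hat\tau_\epsilon^\alpha)(x)=P\Big(a,\frac s{\sqrt{1+|\nabla f(y)|^2}}\Big)+O(\epsilon+\eta_\epsilon(y)).$$

Also $\zeta(x)=\zeta(y,f(y))+O(\epsilon)$ and $dx=\epsilon\,dy\,ds$. By Lemma 3 and $\psi(a,0)=ba^{1-\beta}$, the chart contributes $\epsilon b\int_{\partial\mathcal C}\zeta p^{1-\beta}dS+O(\epsilon^2)$. Summing over the charts gives $F_\partial(\epsilon)=A_1\epsilon+O(\epsilon^2)$. □

*Proof of Theorem 3 for $C^2$ sets.* Use normal coordinates $x=y-\epsilon sn(y)$, with $y\in\partial\mathcal C$ and $0<s\le T$. Then

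$$dx=\epsilon\big(1-\epsilon sH(y)+O(\epsilon^2)\big)\,ds\,dS(y).$$

All error terms below are uniform in $y$, $s$ and $r\le T$. Put $a=h(x)$, so that $a=p(y)-\epsilon s\,\partial_np(y)+o(\epsilon)$.

Choose the axes along the principal directions at $y$, with $n(y)$ as the last axis. The rescaled boundary is then the graph

$$z_m=s-\frac\epsilon2\sum_{i<m}\kappa_iz_i^2+o(\epsilon),$$

where the $\kappa_i$ are the principal curvatures. A vertical segment between this graph and the plane $z_m=s$ can cross $\partial B_r$ only if $\big||z'|^2-(r^2-s^2)\big|\le C\epsilon$. Such $z'$ form a set of measure $O(\epsilon^{1/2})$, so these segments have total volume $o(\epsilon)$.

We also have $h_{x,\epsilon}(z)=a+\epsilon\langle\nabla h(y),z\rangle+o(\epsilon)$, together with the elementary integrals

$$\int_{|z'|^2<r^2-s^2}z_i^2\,dz'=V_mL(r,s),\qquad\int_{B_r\cap\{z_m<s\}}z\,dz=-V_mL(r,s)\,n(y).$$

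With $\Xi=\partial_np(y)+p(y)H(y)/2$, these facts give

$$V_m^{-1}\int_{B_r}p_{x,\epsilon}\,dz=a\Phi(r,s)-\epsilon\,\Xi\,L(r,s)+o(\epsilon).$$

The left side equals 1 at $r=\tau_\epsilon(x)$. On the relevant compact range, $\partial_r\Phi$ is continuous and bounded below. Hence, with $r_0$ as in Section 4.2,

$$\tau_\epsilon(x)=r_0+\epsilon\,\Xi\,\frac{L(r_0,s)}{a\,\partial_r\Phi(r_0,s)}+o(\epsilon).$$

Since $\hat\tau_\epsilon(x)=a^{-1/m}+o(\epsilon)$, we obtain

$$h(\tau_\epsilon^\alpha-\hat\tau_\epsilon^\alpha)(x)=P+\epsilon\big(\Xi\,Q-s\,\partial_np\,\partial_aP\big)+o(\epsilon),$$

where $P$, $Q$ and $\partial_aP$ are evaluated at $(p(y),s)$. Differentiating the second identity of Lemma 3 gives $\int s\,\partial_aP\,ds=(1-\gamma)b_1a^{-\gamma}$. Multiplying by the Jacobian and integrating, we find

$$F_\partial(\epsilon)=A_1\epsilon+\epsilon^2\int_{\partial\mathcal C}\Big[\Big(\frac{b_2}2-b_1\Big)p^{1-\gamma}H+\big(b_2+(\gamma-1)b_1\big)p^{-\gamma}\partial_np\Big]dS+o(\epsilon^2).\tag{13}$$

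Adding the expansion in Lemma 7 gives the stated coefficient $A_2$. □

### 5.3 Polytopes

*Proof of Theorems 2 and 3 for polytopes.* For a facet $\Delta$, define $\tau_{\epsilon,\Delta}$ in the same way as $\tau_\epsilon$, with $h1_{\mathcal H_\Delta}$ in place of $p$. The calculations of Section 5.2 apply to each integral

$$\int_{\Pi_\Delta}h\,(\tau_{\epsilon,\Delta}^\alpha-\hat\tau_\epsilon^\alpha)\,dx,$$

with a flat boundary and with $y$ ranging over $\Delta$. The sum of these integrals is $A_1\epsilon+O(\epsilon^2)$ in the Lipschitz case. In the $C^1$ case it equals the right side of (13) with $H=0$. The difference between $F_\partial$ and this sum is the integral of the uniformly bounded function

$$Z_\epsilon=1_{\mathcal C}\,h\,(\tau_\epsilon^\alpha-\hat\tau_\epsilon^\alpha)-\sum_\Delta1_{\Pi_\Delta}h\,(\tau_{\epsilon,\Delta}^\alpha-\hat\tau_\epsilon^\alpha).$$

For a large constant $C$ and small $\epsilon$, suppose that $x$ is farther than $C\epsilon$ from every ridge. Then $B(x,T\epsilon)$ meets at most one facet. If it meets none, every term of $Z_\epsilon(x)$ vanishes. If it meets $\Delta$, then $\mathcal C$ and $\mathcal H_\Delta$ agree in the ball, and $x\in\mathcal C$ exactly when $x\in\Pi_\Delta$, so the two remaining terms cancel. Thus $Z_\epsilon$ is supported in a set of volume $O(\epsilon^2)$. This proves Theorem 2.

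For Theorem 3, discard the points within a large multiple of $\epsilon$ of the faces of dimension $m-3$. They have volume $O(\epsilon^3)$, and there are none if $m=2$. Every remaining point of the support has a unique representation $y+\epsilon w$, with $y$ in the relative interior of a ridge $R$, $w\in R^\perp$ and $|w|\le C$.

Fix such a point $y$ and put $a=p(y)$. Near $y$, the sets involved agree with their tangent cones, and $h_{y,\epsilon}\to a$ locally uniformly. For a point $w$ of an open cone, the volume of the cone inside $B(w,r)$ is strictly increasing in $r$. The radii therefore converge, and scaling gives

$$Z_\epsilon(y+\epsilon w)\to a^{1-\alpha/m}Z_R(a^{1/m}w)$$

for almost every $w\in R^\perp$. In particular, $Z_R$ is bounded and has bounded support in $R^\perp$. By dominated convergence,

$$\int Z_\epsilon\,dx=\epsilon^2\sum_Re_R\int_Rp^{1-\gamma}+o(\epsilon^2).$$

This supplies the term $A_{geo}$. Lemmas 2 and 7 finish the proof. □
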